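# A Short Proof That Learners Tolerating Computable Noisy Data Can Be Synthesized

Claude

*Autonomous unpublished manuscript*

## Abstract

An *indexed family* is a class of languages given by an r.e. list of decision procedures. A *noisy text* for a language repeats each member infinitely often and has finitely many false entries.

Case and Jain showed that an index for any indexed family can be turned algorithmically into a behaviorally correct learner that succeeds on all *computable* noisy texts for members of the family. Their learner guesses programs for its input and uses them to eliminate one another's hypotheses.

We give a shorter proof, in which no program for the input is guessed. The learner intersects those consistent hypotheses that have outlasted a fixed waiting period of busy beaver type. The same argument proves Case and Jain's synthesis theorem for noisy informants, and it also covers some uncomputable texts.

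## 1 Introduction

Imagine a learner that hears sentences one at a time and proposes a grammar after each, as in Gold's model [Gol67]. It learns *behaviorally correctly*, or **Bc**-learns, if all but finitely many of its proposals generate the language being presented [CL82]. In Stephan's model of noise [Ste95], the learner hears every sentence of the language infinitely often, but may on finitely many occasions hear something ungrammatical.

Such noise is a serious obstacle. Case, Jain and Sharma [CJS01] proved that an indexed family is **Bc**-learnable from arbitrary noisy texts only if none of its members properly contains another. Without noise, restricting attention to computable texts was known to help **Bc**-learners [CL82, Fre85]. Case and Jain [CJ01, Theorem 13] found that under this restriction *every* indexed family is **Bc**-learnable, even with noise, and that a learner can be computed from an index for the family. The main purpose of this paper is to give a simpler proof of their theorem (Theorem 1 in Section 3.1 below).

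The proof in [CJ01] is the only earlier one known to us. There a hypothesis consists of a decision procedure for the language, a position at which the noise ends, and a program for the text. Each conjecture runs the guessed programs in stages, and lets the predictions of earlier hypotheses delete later hypotheses. Four claims then show that a correct hypothesis survives and that all harmful ones are deleted.

We keep two ideas from that proof: the number of a hypothesis also serves as its guess of where the noise ends, and a conjecture is an intersection over a finite, shrinking set of hypotheses. We replace the guessed programs and the elimination procedure by one observation:

> On a computable text, the time at which hypothesis $j$ is refuted is a partial recursive function of $j$.

A single function $B$ dominates all partial recursive functions. So, with finitely many exceptions, a hypothesis $j$ that is unrefuted after time $B(j)$ is never refuted. The learner cannot compute $B$, but its *grammars* can approximate $B$ from below, and this suffices.

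The function $B$ is a variant of Radó's busy beaver function [Rad62], and its domination property is classical. Waiting periods also have precedents in learning theory. Adleman and Blum [AB91] use a dominating function, obtained from an oracle, as a time limit in function learning, and computable deadlines for the arrival of data occur in learning from random texts [OSW86]. Finite intersections of consistent languages have recently been used for language generation by Kleinberg and Wei [KW25].

Section 2 contains the definitions and the one lemma we need. Section 3 proves the main theorem and its counterpart for informants. Section 4 shows that the text learner also succeeds on uncomputable texts whose delays are recursively bounded, and Section 5 concludes. None of the learning-theoretic results cited above is used in the proofs.

## 2 Preliminaries

### 2.1 Notation and Identification Criteria

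Our notation follows [CJ01]. Let $N=\{0,1,2,\ldots\}$, let $\mathcal R$ be the class of total recursive functions, and let $\langle\cdot,\cdot\rangle$ be a recursive pairing bijection. Fix an acceptable numbering $\varphi$ of the partial recursive functions. The number $i$ is a *grammar* for $W_i=\mathrm{domain}(\varphi_i)$, and $W_{i,s}$ is the finite part of $W_i$ enumerated within $s$ steps. We write $\chi_L$ for the characteristic function of $L$. An intersection of no sets is $N$.

From recursion theory we use only the s-m-n theorem and the closure of r.e. relations under $\wedge$, $\vee$, $\exists$ and bounded $\forall$ [Soa87].

A *text* is a function $T:N\to N\cup\{\#\}$, and an *informant* is a function $I:N\to(N\times\{0,1\})\cup\{\#\}$. We write $T[j:n]$ for $T(j),\ldots,T(n-1)$ and $T[n]$ for $T[0:n]$, and likewise for informants. The *content* of a sequence is the set of its entries other than $\#$.

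**Definition 1** [Ste95] Let $L\subseteq N$.

(a) $T$ is a *noisy text for* $L$ iff each $x\in L$ occurs infinitely often in $T$, and $T(t)\in N-L$ for only finitely many $t$.

(b) $I$ is a *noisy informant for* $L$ iff, for each $x$, the pair $(x,\chi_L(x))$ occurs infinitely often in $I$ and the pair $(x,1-\chi_L(x))$ occurs finitely often.

A *learning machine* is an algorithm mapping finite sequences to grammars. $\mathbf M_k$ is the machine with program $k$.

**Definition 2** [CJ01] $\mathbf{NoisyRecTxtBc}(\mathbf M)$ is the class of r.e. languages $L$ such that, for every recursive noisy text $T$ for $L$, we have $W_{\mathbf M(T[n])}=L$ for all but finitely many $n$. Replacing texts by informants gives $\mathbf{NoisyRecInfBc}(\mathbf M)$.

### 2.2 Indexed Families

Call $a$ a *decision procedure* if $\varphi_a$ is total and $\{0,1\}$-valued, and then let $U_a=\{x\mid\varphi_a(x)=1\}$. The *indexed family with index* $i$ is $\mathcal U_i=\{U_a\mid a\in W_i\}$, provided that $W_i$ consists of decision procedures. For all other $i$, put $\mathcal U_i=\emptyset$.

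### 2.3 A Waiting Period

Define
$$B(j)=\max\bigl(\{j\}\cup\{\varphi_e(j)\mid e\le j\text{ and }\varphi_e(j)\text{ is defined}\}\bigr).$$

**Lemma 1** *(a) The relation $B(j)\ge n$ is r.e.*

*(b) Let $r$ be partial recursive. Then, for all sufficiently large $n$,*
$$(\forall j\in\mathrm{domain}(r))\,[B(j)<n\Rightarrow r(j)<n].$$

PROOF. (a) $B(j)\ge n$ iff $j\ge n$ or, for some $e\le j$, $\varphi_e(j)$ halts with a value at least $n$.

(b) Let $r=\varphi_e$, and let $n$ exceed the finitely many defined values $r(j)$ with $j<e$. Every other $j$ in the domain of $r$ satisfies $r(j)\le B(j)$. ∎

## 3 Principal Results on Synthesizers

### 3.1 Synthesizing Learners for Noisy Texts

The following is the main theorem of [CJ01].

**Theorem 1** $(\exists f\in\mathcal R)(\forall i)\,[\mathcal U_i\subseteq\mathbf{NoisyRecTxtBc}(\mathbf M_{f(i)})]$.

PROOF. Let $L_{\langle a,s\rangle}$ be $U_a$ if $a\in W_{i,s}$, and $N$ otherwise. If $\mathcal U_i\neq\emptyset$, then the list $L_0,L_1,\ldots$ is uniformly decidable and contains each member of $\mathcal U_i$ infinitely often. On input $T[n]$, the learner conjectures
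$$H_n=\bigcap_{j\in J_n}L_j,\qquad\text{where}\quad J_n=\{j\mid B(j)<n\ \wedge\ \mathrm{content}(T[j:n])\subseteq L_j\}.$$

Since $B(j)\ge j$, we have $x\in H_n$ iff
$$(\forall j<n)\,\bigl[x\in L_j\ \vee\ B(j)\ge n\ \vee\ (\exists y\in\mathrm{content}(T[j:n]))\,[y\notin L_j]\bigr].\tag{1}$$
Read membership and nonmembership in $U_a$ as $\varphi_a$ halting with value $1$ and $0$ respectively, so that (1) makes sense for every $i$. By Lemma 1(a), (1) is an r.e. relation of $i$, $T[n]$ and $x$. The s-m-n theorem therefore gives $f\in\mathcal R$ such that $\mathbf M_{f(i)}(T[n])$ is always a grammar for the set defined by (1).

Now let $T$ be a recursive noisy text for $L\in\mathcal U_i$.

*For large $n$, $H_n\subseteq L$.* Choose $j$ beyond all false entries of $T$ with $L_j=L$. Then $j\in J_n$ for every $n>B(j)$.

*For large $n$, $L\subseteq H_n$.* Let $r(j)$ be the least $t\ge j$ with $T(t)\in N-L_j$, if there is one. Since $T$ is recursive, $r$ is partial recursive. Let $n$ be large enough for Lemma 1(b), and let $j\in J_n$. If $r(j)$ were defined, then $B(j)<n$ would give $r(j)<n$, contradicting $\mathrm{content}(T[j:n])\subseteq L_j$. So every number occurring in $T$ from position $j$ on lies in $L_j$. Each member of $L$ occurs there, and hence $L\subseteq L_j$. ∎

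### 3.2 Synthesizing Learners for Noisy Informants

Theorem 15 of [CJ01] was originally proved by a more elaborate elimination procedure. It follows from Lemma 1 in the same way.

**Theorem 2** *There is $f\in\mathcal R$ such that $\mathcal U_i\subseteq\mathbf{NoisyRecInfBc}(\mathbf M_{f(i)})$ whenever*
$$(\forall L\in\mathcal U_i)(\exists z)(\forall L'\in\mathcal U_i)\,\bigl[L'\cap\{0,\ldots,z\}=L\cap\{0,\ldots,z\}\Rightarrow L'\subseteq L\bigr].\tag{2}$$

PROOF. Let $\alpha_0,\alpha_1,\ldots$ be a recursive list of the finite binary strings in which each occurs infinitely often. Put
$$V_j=\{x\mid(\exists a\in W_i)\,[\varphi_a(x)=1\wedge(\forall y<|\alpha_j|)\,[\varphi_a(y)=\alpha_j(y)]]\}.$$
This set is r.e., uniformly in $i$ and $j$. If $\mathcal U_i\ne\emptyset$, it is the union of those members of $\mathcal U_i$ whose characteristic functions extend $\alpha_j$.

Say that position $t$ of an informant $I$ *refutes* $j$ if $t\ge j$ and $I(t)=(y,1-\alpha_j(y))$ for some $y<|\alpha_j|$. On input $I[n]$, the learner conjectures
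$$H_n=\bigcap_{j\in J_n}V_j,\qquad\text{where}\quad J_n=\{j\mid B(j)<n\text{ and no }t<n\text{ refutes }j\}.$$
Thus $x\in H_n$ iff, for every $j<n$, either $x\in V_j$, or $B(j)\ge n$, or some $t<n$ refutes $j$. This relation is r.e., so the s-m-n theorem again gives $f$.

Suppose (2) holds, and let $I$ be a recursive noisy informant for $L\in\mathcal U_i$.

*For large $n$, $H_n\subseteq L$.* Take $z$ as in (2), and let $\alpha=\chi_L(0)\cdots\chi_L(z)$. Only finitely many entries of $I$ contradict $\alpha$. Choose $j$ beyond them with $\alpha_j=\alpha$. Then $V_j\subseteq L$ by (2), and $j\in J_n$ for every $n>B(j)$.

*For large $n$, $L\subseteq H_n$.* The first position that refutes $j$ is a partial recursive function of $j$. By Lemma 1(b), once $n$ is large, no $j\in J_n$ is refuted at any position. Every true pair occurs infinitely often in $I$, so $\chi_L$ extends $\alpha_j$ for each such $j$. Hence $L\subseteq V_j$. ∎

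## 4 A World of Texts With Recursively Bounded Delay

The proof of Theorem 1 uses the recursiveness of $T$ only to bound the wait for a counterexample. A weaker assumption does this equally well.

**Definition 3** A noisy text $T$ for $L$ has *recursively bounded delay* iff there is a total recursive $h$ such that $x\in\mathrm{content}(T[j:h(x,j)])$ for all $x\in L$ and all $j$.

Every recursive noisy text for a recursive language $L$ has this property. If $L\ne\emptyset$, so do continuum many other texts: put a recursive noisy text for $L$ on the even positions, and fill the odd positions arbitrarily from $L\cup\{\#\}$. In the next theorem the learner is not told $h$.

**Theorem 3** *Let $f$ be the function constructed for Theorem 1. If $T$ is a noisy text for $L\in\mathcal U_i$ with recursively bounded delay, then $W_{\mathbf M_{f(i)}(T[n])}=L$ for all but finitely many $n$.*

PROOF. We use the notation of the proof of Theorem 1. The argument that $H_n\subseteq L$ for large $n$ applies to every noisy text. For the other inclusion, let $h$ bound the delay of $T$, and put $r(j)=h(\min(L-L_j),j)$. This function is partial recursive, with domain $\{j\mid L\not\subseteq L_j\}$.

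Let $n$ be large enough for Lemma 1(b), and let $j\in J_n$. If $L\not\subseteq L_j$, then $r(j)<n$. This gives $\min(L-L_j)\in\mathrm{content}(T[j:n])\subseteq L_j$, a contradiction. ∎

## 5 Conclusions and Future Directions

Both of Case and Jain's synthesis theorems for indexed families follow from the existence of a function that is approximable from below and dominates every partial recursive function. The learner needs no model of how its data are generated, and one waiting period serves all families and all computable data sequences.

Some restriction on the texts is necessary. Limit recursive noisy texts are already as hard for **Bc**-learning as arbitrary noisy texts [CJ01, Corollary 8]. It would be interesting to determine for which oracles $A$ every indexed family can be **Bc**-learned, by a machine without an oracle, from all $A$-recursive noisy texts.
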